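\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbe{\mathbb E}
\def\bbr{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Poincar\'e Inequalities, Rotations and\\ High Dimensional CLTs: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a centered probability measure on $\bbr^d$, with nondegenerate
covariance matrix $\Sigma$, which satisfies a Poincar\'e inequality with constant
$U$ for the energy $\int\langle\Sigma\nabla f;\nabla f\rangle\,d\mu$. Arras and
Houdr\'e proved that the normalized sum of $n$ independent vectors with law $\mu$
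is within $\|\Sigma^{-1/2}\|_{op}\|\Sigma\|_{HS}\sqrt{(U-1)/n}$ of its Gaussian
limit in $1$-Wasserstein distance. We give a short proof of this theorem, based on
one Gaussian integration by parts and on the inequalities of Bessel and
Cauchy-Schwarz. It requires no Stein kernel, no Stein equation and no
regularization of $\mu$. Under the same hypotheses, it gives the prefactor
$\sqrt{\Tr\Sigma}$, which is never larger than the original one.
\end{abstract}

\section*{Introduction}

A Poincar\'e inequality for the summands leads to rates in the central limit
theorem which are explicit in every parameter. For isotropic summands, such a rate
in $2$-Wasserstein distance is due to Courtade, Fathi and Pananjady \cite{CFP}.
For centered summands with a nondegenerate covariance matrix, and in
$1$-Wasserstein distance, it is the concluding theorem of Arras and Houdr\'e
\cite[Theorem 3.3]{AH}, which is the subject of this note. Both proofs solve an
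elliptic problem for the law of a summand in order to obtain a Stein kernel, then
produce a kernel for the sum, and finally convert the Stein discrepancy into a
distance.

The proof below solves no equation. It rotates the sum into a Gaussian vector and
applies the Poincar\'e inequality, once for each summand, to an explicit smooth
function. The rotation is that of Maurey and Pisier \cite{P}, and conditioning on a
single summand is an idea of the projection method of Johnson and Barron \cite{JB}.
The first section fixes the hypotheses. The second contains the two estimates on
which the proof rests. In the third, we deduce the theorem, with a constant at least
as good as the original one and for summands which share their covariance but may
have different laws. We then compare the argument with earlier ones. A routine
truncation is carried out in the Appendix.

\section{Notations and Preliminaries}

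We write $\langle\cdot\,;\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $(e_j)$ for the canonical basis of $\bbr^d$, and
$\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ for the operator and Hilbert-Schmidt norms. For
a random vector $V$, $\Var(V)=\bbe\|V-\bbe V\|^2$. The space
$\mathcal C_b^\infty(\bbr^d)$ consists of the bounded smooth functions all of whose
derivatives are bounded. If $Z$ is a standard Gaussian vector, integration by parts
gives
\begin{equation}\label{eq:ibp}
\bbe[Zg(Z)]=\bbe\nabla g(Z),\qquad g\in\mathcal C_b^\infty(\bbr^d).
\end{equation}
For probability measures with finite first moment, the $1$-Wasserstein distance is
\begin{equation}\label{eq:W1}
W_1(\mu,\nu)=\sup_{\|h\|_{\operatorname{Lip}}\le1}
\Big|\int h\,d\mu-\int h\,d\nu\Big|.
\end{equation}
The mollifications of a $1$-Lipschitz function are $1$-Lipschitz and converge to it
uniformly. So in \eqref{eq:W1} one may assume that
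$\partial_jh\in\mathcal C_b^\infty(\bbr^d)$ for all $j$.

Let $\Sigma$ be a nondegenerate $d\times d$ covariance matrix, and let
$\gamma_\Sigma$ be the centered Gaussian measure with this covariance. Let $\mu$ be
a centered probability measure with finite second moment and covariance $\Sigma$.
The hypothesis of \cite{AH} is that, for some constant $U>0$ and all
$f\in\mathcal C_c^\infty(\bbr^d,\bbr^d)$ with $\int f\,d\mu=0$,
\begin{equation}\label{eq:P}
\int\|f\|^2\,d\mu\le U\int\langle\Sigma\nabla f;\nabla f\rangle_{HS}\,d\mu
=U\sum_{j=1}^d\int\|\Sigma^{\frac12}\nabla f_j\|^2\,d\mu .
\end{equation}
If $X\sim\mu$, then $Y=\Sigma^{-1/2}X$ is isotropic, that is, centered with identity
covariance. By truncation (Lemma \ref{lem:cutoff}), \eqref{eq:P} implies
\begin{equation}\label{eq:Piso}
\Var(F(Y))\le U\,\bbe\|\nabla F(Y)\|^2
\quad\text{for all smooth Lipschitz } F:\bbr^d\to\bbr.
\end{equation}
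Taking $F$ linear shows that $U\ge1$.

\section{Approximate Integration by Parts and Rotations}

For an isotropic vector, \eqref{eq:ibp} remains true on affine functions. The first
lemma shows that, under \eqref{eq:Piso}, it is almost true on functions whose
gradient is almost constant.

\begin{lem}\label{lem:key}
Let $Y$ be an isotropic random vector satisfying \eqref{eq:Piso}. Then, for every
smooth Lipschitz $F:\bbr^d\to\bbr$,
\begin{equation}\label{eq:key}
\big\|\bbe[YF(Y)-\nabla F(Y)]\big\|^2\le(U-1)\Var(\nabla F(Y)).
\end{equation}
\end{lem}

\begin{proof}
We may assume $U>1$, since the case $U=1$ follows by letting $U\downarrow1$. Set
$a=\bbe[YF(Y)]$, $m=\bbe\nabla F(Y)$ and $v=\Var(\nabla F(Y))$. Adding
$\langle b;\cdot\rangle$ to $F$ adds $b$ to both $a$ and $m$, and changes neither
side of \eqref{eq:key}. Choosing $b=(a-Um)/(U-1)$, we may therefore assume that
$a=Um$. The coordinates of $Y$ are centered and orthonormal, so Bessel's inequality
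and \eqref{eq:Piso} give
\[
U^2\|m\|^2=\|a\|^2\le\Var(F(Y))\le U\big(\|m\|^2+v\big).
\]
Hence $(U-1)\|m\|^2\le v$, and $\|a-m\|^2=(U-1)^2\|m\|^2\le(U-1)v$.
\end{proof}

Next, let $Y_1,\dots,Y_n$ be independent isotropic vectors satisfying
\eqref{eq:Piso} with respective constants $U_1,\dots,U_n$, and let $Z$ be a standard
Gaussian vector independent of them. Set
\[
T=\frac1{\sqrt n}\sum_{k=1}^nY_k,\qquad
\varepsilon=\frac1n\Big(\sum_{k=1}^n(U_k-1)\Big)^{\frac12}.
\]
The rotation from $T$ to $Z$ and its velocity are given, for $\theta\in[0,\pi/2]$, by
\[
T_\theta=T\cos\theta+Z\sin\theta,\qquad T'_\theta=-T\sin\theta+Z\cos\theta .
\]
If $T$ were Gaussian, these two vectors would be independent. In general, the
correlation of the velocity with any function of the position is controlled by
$\varepsilon$.

\begin{prop}\label{prop:rot}
Under the above assumptions, for all $g\in\mathcal C_b^\infty(\bbr^d)$ and all
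$\theta\in[0,\pi/2]$,
\begin{equation}\label{eq:rot}
\big\|\bbe[T'_\theta\,g(T_\theta)]\big\|
\le\varepsilon\cos\theta\,\big(\bbe g(T_\theta)^2\big)^{\frac12}.
\end{equation}
\end{prop}

\begin{proof}
Let $\xi=g(T_\theta)$ and
\[
F_k(y)=\sqrt n\,\sin\theta\;\bbe[\xi\mid Y_k=y],
\]
where the conditional expectation is computed by substituting $y$ for $Y_k$. Then
$F_k\in\mathcal C_b^\infty(\bbr^d)$. Differentiating under the expectation and
applying \eqref{eq:ibp} in the variable $Z$,
\[
\nabla F_k(Y_k)=\cos\theta\sin\theta\;\bbe[\nabla g(T_\theta)\mid Y_k]
=\cos\theta\;\bbe[Z\xi\mid Y_k].
\]
Since also $\bbe[Y_kF_k(Y_k)]=\sqrt n\sin\theta\,\bbe[Y_k\xi]$, we obtain
\[
\bbe[T'_\theta\,\xi]=-\frac1n\sum_{k=1}^n\bbe[Y_kF_k(Y_k)-\nabla F_k(Y_k)].
\]
Put $D_k=\bbe[Z\xi\mid Y_k]-\bbe[Z\xi]$ and $\sigma=(\sum_k\bbe\|D_k\|^2)^{1/2}$.
By Lemma \ref{lem:key} and the Cauchy-Schwarz inequality,
\[
\big\|\bbe[T'_\theta\,\xi]\big\|
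\le\frac{\cos\theta}{n}\sum_{k=1}^n\sqrt{U_k-1}\,\big(\bbe\|D_k\|^2\big)^{\frac12}
\le\varepsilon\,\sigma\cos\theta .
\]
It remains to see that $\sigma\le(\bbe\xi^2)^{1/2}$. Each $D_k$ is a bounded centered
function of $Y_k$. Hence $D=\sum_kD_k$ is independent of $Z$, and
$\bbe\langle Z;D\rangle^2=\bbe\|D\|^2=\sigma^2$. Conditioning on $Y_k$ shows that
$\bbe\langle Z\xi;D_k\rangle=\bbe\|D_k\|^2$. Summing over $k$,
\[
\sigma^2=\bbe\big[\xi\,\langle Z;D\rangle\big]\le(\bbe\xi^2)^{\frac12}\,\sigma .
\qedhere
\]
\end{proof}

\section{High Dimensional CLTs}

The central limit theorem follows by integrating \eqref{eq:rot} in $\theta$.
Inequality \eqref{eq:AH} below contains \cite[Theorem 3.3]{AH}, with the same
hypotheses.

\begin{thm}\label{thm:main}
Let $d,n\ge1$ and let $\Sigma$ be a nondegenerate $d\times d$ covariance matrix. Let
$X_1,\dots,X_n$ be independent centered random vectors with finite second moments
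and covariance $\Sigma$, whose laws satisfy \eqref{eq:P} with respective constants
$U_1,\dots,U_n$. Let $\mu_n$ be the law of $n^{-1/2}\sum_{k=1}^nX_k$. Then
\begin{equation}\label{eq:main}
W_1(\mu_n,\gamma_\Sigma)\le
\frac{\sqrt{\Tr\Sigma}}{n}\Big(\sum_{k=1}^n(U_k-1)\Big)^{\frac12}.
\end{equation}
In particular, if the $X_k$ have a common law satisfying \eqref{eq:P} with constant
$U$,
\begin{equation}\label{eq:AH}
W_1(\mu_n,\gamma_\Sigma)\le\sqrt{\frac{(U-1)\Tr\Sigma}{n}}
\le\frac{\|\Sigma^{-\frac12}\|_{op}\|\Sigma\|_{HS}}{\sqrt n}\sqrt{U-1}.
\end{equation}
\end{thm}

\begin{proof}
Let $A=\Sigma^{1/2}$ and $Y_k=A^{-1}X_k$. These vectors satisfy the assumptions of
Proposition \ref{prop:rot}, and $AT_0\sim\mu_n$, $AT_{\pi/2}\sim\gamma_\Sigma$. Let
$h$ be $1$-Lipschitz with partial derivatives in $\mathcal C_b^\infty(\bbr^d)$, and
set $g_j(y)=(\partial_jh)(Ay)$. Then $\sum_jg_j^2\le1$ and
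$\sum_j\|Ae_j\|^2=\Tr\Sigma$. Since $\|T'_\theta\|\le\|T\|+\|Z\|$, we may
differentiate under the expectation, and \eqref{eq:rot} gives
\begin{align*}
\Big|\frac{d}{d\theta}\bbe h(AT_\theta)\Big|
&=\Big|\sum_{j=1}^d\big\langle Ae_j;\bbe[T'_\theta\,g_j(T_\theta)]\big\rangle\Big|\\
&\le\varepsilon\cos\theta\sum_{j=1}^d\|Ae_j\|\big(\bbe g_j(T_\theta)^2\big)^{\frac12}
\le\varepsilon\cos\theta\,\sqrt{\Tr\Sigma}.
\end{align*}
As $\int_0^{\pi/2}\cos\theta\,d\theta=1$, this proves \eqref{eq:main}. Finally, if
$\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $\Sigma$, then
\[
\Tr\Sigma=\sum_j\lambda_j\le\frac1{\lambda_1}\sum_j\lambda_j^2
=\|\Sigma^{-\frac12}\|_{op}^2\|\Sigma\|_{HS}^2 ,
\]
which gives \eqref{eq:AH}.
\end{proof}

\begin{rem}
(i) With $n=1$, \eqref{eq:AH} gives the stability estimates
\cite[Theorems 3.1 and 3.2]{AH}, while \eqref{eq:main} gives the bound of
\cite[Remark 3.5 (i)]{AH} for summands with different laws. The two prefactors in
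\eqref{eq:AH} agree only when $\Sigma$ is a multiple of the identity. For
$\Sigma=\operatorname{diag}(1,\eta)$ with $0<\eta\le1$, the first is at most $\sqrt2$
and the second is at least $\eta^{-1/2}$.

\noindent
(ii) In \cite{AH}, the Stein kernel comes from the semigroup of the closed form
associated with \eqref{eq:P}. This requires the form to be closable, an assumption
which is then removed by convolving $\mu$ with a Gaussian measure and estimating the
new Poincar\'e constant. The passage to $W_1$ uses a Hilbert-Schmidt bound on the
Hessian of the solution of Stein's equation. The shortest earlier argument known to
us is that of \cite[Theorem 4.1]{CFP}, written for isotropic, absolutely continuous
laws. It obtains the kernel from the Lax-Milgram theorem in a weighted Sobolev space,
and concludes with the inequality of Ledoux, Nourdin and Peccati between $W_2$ and
the Stein discrepancy \cite[Proposition 3.1]{LNP}. Here, Lemma \ref{lem:key} takes
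the place of the construction and the estimation of the kernel. The last display in
the proof of Proposition \ref{prop:rot} accounts at once for the gain from
independence and for the absence of a dimensional factor, which the kernel proofs
obtain in two separate steps. Only classical gradients occur, so closability plays
no role.

\noindent
(iii) The ingredients have the following precedents. The rotation is the one in the
Maurey-Pisier proof of Gaussian concentration \cite[Theorem 2.2]{P}. Testing the
Poincar\'e inequality on perturbations of linear functions underlies the
characterizations of the Gaussian law in \cite{BU,CL}, and leads to approximate
integration by parts formulas in \cite[Lemma 2.3]{CF} and \cite[Theorem 8]{S}. In
our setting, with $d=1$, the latter reads
$|\bbe[YF(Y)-UF'(Y)]|^2\le U(U-1)\bbe F'(Y)^2$. Johnson and Barron \cite{JB}
condition a function of the sum on one summand, subtract a linear function, apply the
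Poincar\'e inequality, and control the resulting derivative through the scores of the
other summands. Their method was extended to $\bbr^d$ by Deng, Wang and Xu \cite{DWX}
and, with a conditional Bessel inequality, by Maitre \cite{M}. These bounds involve
the Fisher information or the entropy of a summand. In Proposition \ref{prop:rot},
$Z$ plays the part of the scores, so that no density is needed. A Gaussian
integration by parts serves a similar purpose in \cite[Proposition 2.4]{LNP}.

\noindent
(iv) The estimates of Section 2 are themselves close to known ones.
Lemma \ref{lem:key} is a dual, directional form of the discrepancy bound
\cite[Corollary 2.5]{CFP}, and Proposition \ref{prop:rot} is related in the same way
to the Fisher information bound \cite[Proposition 4.4]{CFP}. Our contribution is
their direct derivation. We do not claim that the prefactor $\sqrt{\Tr\Sigma}$ is
beyond the reach of Stein kernels.
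\end{rem}

To finish, let us note that Proposition \ref{prop:rot} also controls the
$2$-Wasserstein distance $W_2$, and so recovers \cite[Theorem 4.1]{CFP} when
$\Sigma=I_d$. This uses the following standard fact \cite[Theorem 8.3.1]{AGS}, which
was not needed for Theorem \ref{thm:main}. Let $(\rho_\theta)_{\theta\in I}$ be a
weakly continuous curve of probability measures with finite second moments, on an
open interval $I$. Suppose that
$\partial_\theta\rho_\theta+\operatorname{div}(v_\theta\rho_\theta)=0$ in the sense
of distributions, for a Borel vector field $v$ with
$\int_I\|v_\theta\|_{L^2(\rho_\theta)}\,d\theta<\infty$. Then, for all $s<t$ in $I$,
\begin{equation}\label{eq:AGS}
W_2(\rho_s,\rho_t)\le\int_s^t\|v_\theta\|_{L^2(\rho_\theta)}\,d\theta .
\end{equation}

\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, the bounds \eqref{eq:main} and
\eqref{eq:AH} hold with $W_2$ in place of $W_1$.
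\end{cor}

\begin{proof}
Let $I=(0,\pi/2)$, let $\rho_\theta$ be the law of $AT_\theta$, and let
$v_\theta(x)=\bbe[AT'_\theta\mid AT_\theta=x]$. A jointly Borel version, valid for
almost every $\theta$, is obtained by regarding $\theta$ as an independent uniform
variable and conditioning on $(\theta,AT_\theta)$. For
$\phi\in\mathcal C_c^\infty(I\times\bbr^d)$,
\[
0=\int_I\frac{d}{d\theta}\bbe\phi(\theta,AT_\theta)\,d\theta
=\int_I\int\big(\partial_\theta\phi+\langle v_\theta;\nabla_x\phi\rangle\big)
\,d\rho_\theta\,d\theta ,
\]
which is the continuity equation. For $\psi\in\mathcal C_c^\infty(\bbr^d)$,
inequality \eqref{eq:rot} with $g=\psi(A\,\cdot)$ gives
\[
\Big|\int\langle v_\theta;e_j\rangle\,\psi\,d\rho_\theta\Big|
\le\varepsilon\cos\theta\,\|Ae_j\|\,\|\psi\|_{L^2(\rho_\theta)} .
\]
Such functions are dense in $L^2(\rho_\theta)$, so
$\|\langle v_\theta;e_j\rangle\|_{L^2(\rho_\theta)}\le\varepsilon\cos\theta\,\|Ae_j\|$.
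Summing the squares over $j$ gives
$\|v_\theta\|_{L^2(\rho_\theta)}\le\varepsilon\cos\theta\sqrt{\Tr\Sigma}$. Since
$\theta\mapsto AT_\theta$ is continuous in $L^2$ on $[0,\pi/2]$, we conclude by
letting $s\to0$ and $t\to\pi/2$ in \eqref{eq:AGS}.
\end{proof}

\section{Appendix}

\begin{lem}\label{lem:cutoff}
Let $\Sigma$ be nondegenerate, and let $\mu$ have finite second moment and satisfy
\eqref{eq:P}. If $X\sim\mu$, then $Y=\Sigma^{-1/2}X$ satisfies \eqref{eq:Piso}.
\end{lem}

\begin{proof}
Let $F$ be smooth and Lipschitz, and let $G=F(\Sigma^{-1/2}\,\cdot)$, which belongs
to $L^2(\mu)$. Take $\chi\in\mathcal C_c^\infty(\bbr^d)$ with values in $[0,1]$ and
equal to $1$ near the origin. For $R$ large, set
\[
\chi_R=\chi(\cdot/R),\qquad
m_R=\frac{\int\chi_RG\,d\mu}{\int\chi_R\,d\mu},\qquad
G_R=\chi_R\,(G-m_R).
\]
Then $G_R\in\mathcal C_c^\infty(\bbr^d)$ has mean zero, so \eqref{eq:P} with
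$f=G_Re_1$ reads
\[
\int G_R^2\,d\mu\le U\int\|\Sigma^{\frac12}\nabla G_R\|^2\,d\mu .
\]
As $R\to\infty$, $m_R\to\int G\,d\mu$ and $\sup\|\nabla\chi_R\|\to0$. By dominated
convergence, $G_R\to G-\int G\,d\mu$ and
$\nabla G_R=\chi_R\nabla G+(G-m_R)\nabla\chi_R\to\nabla G$ in $L^2(\mu)$. Since
$G(X)=F(Y)$ and $\Sigma^{1/2}\nabla G(X)=\nabla F(Y)$, the limiting inequality is
\eqref{eq:Piso}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Second edition, Birkh\"auser, 2008.

\bibitem{AH} B. Arras and C. Houdr\'e.
Covariance representations, $L^p$-Poincar\'e inequalities, Stein's kernels and high
dimensional CLTs. arXiv:2204.01088, 2022.

\bibitem{BU} A. A. Borovkov and S. A. Utev.
On an inequality and a related characterization of the normal distribution.
\emph{Theory Probab. Appl.} 28, 219--228, 1984.

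\bibitem{CL} L. H. Y. Chen and J. H. Lou.
Characterization of probability distributions by Poincar\'e-type inequalities.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 91--110, 1987.

\bibitem{CF} T. A. Courtade and M. Fathi.
Stability of the Bakry-\'Emery theorem on $\bbr^n$. arXiv:1807.09845, 2018.

\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady.
Existence of Stein kernels under a spectral gap, and discrepancy bounds.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790, 2019.
arXiv:1703.07707.

\bibitem{DWX} C.-S. Deng, L. Wang and L. Xu.
Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861, 2026.

\bibitem{JB} O. Johnson and A. Barron.
Fisher information inequalities and the central limit theorem.
\emph{Probab. Theory Related Fields} 129, 391--409, 2004.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati.
Stein's method, logarithmic Sobolev and transport inequalities.
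\emph{Geom. Funct. Anal.} 25, 256--306, 2015. arXiv:1403.5855.

\bibitem{M} T. Maitre.
A dimension-free bound for the entropic central limit theorem.
arXiv:2612.22618, 2026.

\bibitem{P} G. Pisier.
Probabilistic methods in the geometry of Banach spaces. In
\emph{Probability and Analysis (Varenna, 1985)}, Lecture Notes in Math. 1206,
167--241, Springer, 1986.

\bibitem{S} J. Serres.
Stability of the Poincar\'e constant. arXiv:2105.12607, 2021.

\end{thebibliography}
\end{document}
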